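# Approximating minimum density subnetworks with node costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *Minimum Density Subnetwork* (MDS) problem the input is an undirected $n$-node graph with nonnegative node costs $c$ and node lengths $\ell$, and $h$ node pairs with positive demands $d_{st}$. We must choose a nonempty set $R$ of pairs and a subgraph $H$ connecting them, so as to minimize $\big(c(H)+\sum_{\{s,t\}\in R}d_{st}\,\ell_H(s,t)\big)/d(R)$. In the *Minimum Density Junction Tree* (MDJT) problem the chosen pairs are routed through a common root. Greedy algorithms for buy at bulk [Chekuri et al., 2010], [Kortsarz and Nutov, 2011] search for such subnetworks. They lose one logarithm in grouping the pairs by LP value, and another in rounding a group. We ask whether these losses are necessary.

We give a deterministic $O(\log h)$-approximation algorithm for both problems, with arbitrary demands. Earlier methods give $O(\log^2h)$. We also prove that under Gap-ETH neither problem admits ratio $o(\log n)$, even with zero lengths and unit demands. Assuming only $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, we exclude ratio $O(\log^{1-\varepsilon}n)$ for every fixed $\varepsilon>0$.

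Our rounding also yields a Lagrangian multiplier preserving $O(\log h)$-approximation algorithm for *Prize-Collecting Steiner Forest* with node costs. With node costs, a logarithmic guarantee of this kind was known for the tree version of the problem.

**Key-words:** Network design, Node costs, Density, Junction tree, Approximation algorithm, Hardness of approximation.

## 1 Introduction

Many network design algorithms build a solution in steps, each time adding a subnetwork that is cheap relative to the demand it serves. This ratio is the *density* of the subnetwork. The minimum density also has a direct meaning: it is the lowest price per unit of demand at which some subnetwork pays for itself.

Kortsarz and Nutov [14, Section 2] search for a subnetwork of low density by solving an LP, keeping one group of pairs with roughly equal LP values, and rounding that group. They point out that choosing the group costs a logarithmic factor on top of the rounding. We ask how well the minimum density can be approximated, a question that does not seem to have been studied for its own sake. We show that all groups can be rounded for the price of one, and that under Gap-ETH the remaining logarithm is needed.

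### 1.1 Problems considered

Graphs are undirected, with nonnegative rational costs $c(v)$ and lengths $\ell(v)$ on the nodes. The cost and length of a path include its ends, and $\ell_H(s,t)$ is the distance from $s$ to $t$ in $H$. We are given a set $D$ of $h\ge2$ node pairs, where $q\in D$ has a positive rational demand $d_q$. A *subnetwork* $(H,R)$ consists of a subgraph $H$ and a set $R\subseteq D$ of pairs, each connected in $H$. We write $d(R)=\sum_{q\in R}d_q$ and $n=|V|$. Logarithms are base 2.

**Minimum Density Subnetwork (MDS)**
*Instance:* $G=(V,E)$, $c$, $\ell$, $D$, $d$.
*Objective:* Find a subnetwork $(H,R)$, $R\neq\emptyset$, of least density
$$\frac{c(H)+\sum_{\{s,t\}\in R}d_{st}\,\ell_H(s,t)}{d(R)}.\tag{1}$$

**Minimum Density Junction Tree (MDJT)**
*Instance:* As for MDS, together with a root $r$.
*Objective:* As for MDS, except that $H$ is a tree containing $r$, and $\ell_H(s,t)$ in (1) is replaced by $\ell_H(s,r)+\ell_H(r,t)$.

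**Prize-Collecting Steiner Forest (PCSF)**
*Instance:* $G$, $c$, $D$, $d$, where $d_q$ is read as a penalty.
*Objective:* Find a subnetwork $(H,R)$ minimizing $c(H)+d(D\setminus R)$.

A PCSF algorithm is a *Lagrangian multiplier preserving (LMP) $\beta$-approximation* if its output satisfies $c(H)+\beta\, d(D\setminus R)\le\beta\cdot\mathsf{opt}$.

### 1.2 Relations between the problems considered

Requiring $R=D$ in MDS gives the *Multicommodity Cost-Distance* (MCD) problem, which is equivalent to multicommodity buy at bulk up to a constant factor (see [14]). The quantity (1) is the density used by the greedy algorithm of [14], and MDJT is the problem whose LP relaxation is rounded in [5]. With zero lengths, PCSF is the Lagrangian form of MDS.

**Proposition 1.1** *A $\rho$-approximation algorithm for* MDS *gives a $2\rho$-approximation algorithm for* MDJT.

**Proof:** Take two copies of $G$ and join the two copies of $r$ by an edge. For each pair $\{s,t\}$, put $s$ in the first copy and $t$ in the second. Copying an MDJT solution to both sides gives an MDS solution of at most twice the density. Conversely, project an MDS solution to $G$ and take a shortest path tree from $r$ in the projection. This does not increase the density. $\square$

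### 1.3 Related work

Chekuri, Hajiaghayi, Kortsarz and Salavatipour [5] approximate MDJT within $O(\log^2h)$, and derive ratio $O(\log^4h)$ for MCD. For unit demands, Kortsarz and Nutov [14] use an LP over short paths to find a subnetwork whose density is $O(\log^2n)$ times that of an optimal MCD solution. Gholami and Hajiaghayi [9] recently obtained the optimal ratio $O(\log h)$ for MCD by LP rounding. This does not settle MDS, since the best subnetwork may have far lower density than any complete solution. Combining their rounding with grouping gives $O(\log^2h)$ for MDS. We know of no better published ratio for MDS or MDJT with node costs, even with zero lengths.

If the number of chosen pairs is bounded from above, one gets the minimum-ratio $k$-forest problem [10]. That is a different problem, for which only polynomial ratios are known.

Klein and Ravi [11] gave a logarithmic ratio for Steiner tree with node costs. Könemann, Sadeghian and Sanità [13] gave an LMP $O(\log n)$-approximation for its prize-collecting version. For PCSF with node costs, Bateni, Hajiaghayi and Liaghat [3] gave ratio $O(\log h)$ without the LMP property. LMP guarantees for PCSF with edge costs are studied in [12].

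### 1.4 Our results

**Theorem 1.2** MDS *and* MDJT *admit deterministic polynomial time $O(\log h)$-approximation algorithms.*

The same rounding extends the guarantee of [13], measured against the integral optimum, from trees to forests.

**Theorem 1.3** PCSF *with node costs admits a deterministic polynomial time LMP $O(\log h)$-approximation algorithm.*

The usual reduction from set cover gives no hardness for density, because a best single set is easy to find. Our lower bound uses the fact that a pair is served only when both of its ends are reached.

*Gap-ETH* [7, 15] states that for some constants $\eta,\delta>0$, no algorithm with running time $O(2^{\delta M})$ distinguishes satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates at least $\eta M$ clauses.

**Theorem 1.4** *The following hold for* MDS *and* MDJT, *even with zero lengths and unit demands.*

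(i) *Under Gap-ETH, no polynomial time algorithm has ratio $o(\log n)$.*

(ii) *Unless* $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, *no polynomial time algorithm has ratio $O(\log^{1-\varepsilon}n)$, for any fixed $\varepsilon>0$.*

Since $h\le n^2$, Theorem 1.2 is optimal up to a constant factor under Gap-ETH.

## 2 Improved algorithm for MDS

This section is devoted to Theorem 1.2. We use the general plan of [9]: pack balls at each cost scale (see also [4]), hit the expensive nodes that stop the balls, and connect the resulting centers by few hops. The new step is to do this for all LP values at a total loss of one logarithm. It is carried out in Lemmas 2.4 and 2.5.

### 2.1 The LP used

**Definition 2.1** A *fractional subnetwork* $(x,y,f)$ with length bound $L$ consists of numbers $x_v\ge0$ for $v\in V$ and, for every $q\in D$, a flow of value $y_q\le1$ between the ends of $q$. The flow of $q$ uses paths of length at most $L$ and sends at most $x_v$ units through each node $v$. The flow on a path $P$ is denoted $f_P$. The cost of $(x,y,f)$ is $c\cdot x=\sum_vc(v)x_v$.

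As in [14], we bound the lengths and minimize only the cost. For $L>0$ and $0<\theta\le\min_qd_q$, consider
$$\text{(LP)}\qquad\min\Big\{c\cdot x\ :\ (x,y,f)\text{ has length bound }L,\ \ \sum_qd_qy_q=\theta\Big\}.$$

**Lemma 2.1** *If (LP) is feasible, we can compute in polynomial time a fractional subnetwork with length bound $2L$, with $\sum_qd_qy_q=\theta$, and of cost at most the value of (LP).*

**Proof:** Put $\ell'(v)=\lfloor n\ell(v)/L\rfloor+1$. A path with $\ell\le L$ has $\ell'\le2n$, and a walk with $\ell'\le2n$ has $\ell\le2L$. Form the acyclic graph with nodes $(v,i)$, $1\le i\le2n$, and arcs $(v,i)\to(w,i+\ell'(w))$ for $vw\in E$. Represent the flow of $\{s,t\}$ as a flow from $(s,\ell'(s))$ to the copies of $t$, with at most $x_v$ units in total through the copies of $v$. This LP has polynomial size. Solve it, decompose the flows, and shortcut the resulting walks to paths. $\square$

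Our main statement is the following rounding theorem.

**Theorem 2.2** *Let $(x,y,f)$ be a fractional subnetwork for at most $h$ pairs, with length bound $L$, given by its list of flow paths. Suppose that every $y_q$ lies in $\{1,\frac12,\frac14,\dots\}$, and put $I=\lceil\log(4h/\min_qy_q)\rceil$. Call $\tau$ a* class *if $D_\tau=\{q:y_q=\tau\}$ is nonempty. In deterministic polynomial time we can find, for every class $\tau$, a subnetwork $(H_\tau,R_\tau)$ with $R_\tau\subseteq D_\tau$, such that:*

(i) $d(R_\tau)\ge d(D_\tau)/4$;

(ii) $\ell_{H_\tau}(s,t)=O(I)\cdot L$ *for all* $\{s,t\}\in R_\tau$;

(iii) $\sum_\tau\tau\, c(H_\tau)=O(I)\cdot(c\cdot x)$.

There are at most $I$ classes. Rounding them separately would bound each single term in (iii) by $O(\log h)\cdot(c\cdot x)$.

### 2.2 Balls and centers

If $c\cdot x=0$, every flow path has cost zero and we take one for each pair. Otherwise scale the costs so that $c\cdot x=h$. Move each end of each pair to a new private leaf of cost and length zero, with $x$-value 1. These leaves are the *terminals*. A terminal $u$ of a pair $q$ has value $y_u=y_q$, and its *flow paths* are those of $q$, read starting from $u$.

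Let $m(u)$ be the least integer $m\ge0$ such that some flow path of $u$ costs at most $2^{m+1}$. Summing over the flow paths of $u$ gives $\sum_Pf_Pc(P)\le h$, so one of them costs at most $h/y_u$. Hence $m(u)<I$. The *levels* of $u$ are $1,\dots,m(u)$. At any level $j$ of $u$, all its flow paths cost more than $2^j$.

For $j\ge1$, let $P^j$ be the longest prefix of $P$ of cost at most $2^j$. The *ball* $B_j(u)$ is the union of the node sets of $P^j$ over the flow paths of $u$. Balls grow with $j$.

For a level $j$ of $u$, we say that $u$ is *full* at $j$ if
$$\sum_{v\in B_j(u)}c(v)x_v\ \ge\ y_u2^{j-2},$$
and *blocked* otherwise. Let $X_j(u)$ be the set of nodes of cost greater than $2^{j-1}$ that immediately follow $P^j$ on some flow path $P$ of $u$.

Call a node $v$ *expensive* if $c(v)>1$, and then put $\lambda(v)=\lceil\log c(v)\rceil+1$. Thus $2c(v)\le2^{\lambda(v)}<4c(v)$. We say that $u$ *reaches* $v$ if $v\in B_{\lambda(v)}(u)$.

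**Lemma 2.3** *Let $j$ be a level of $u$.*

(i) *Every $v\in X_j(u)$ is expensive, has $\lambda(v)>j$, and is reached by $u$.*

(ii) *If $u$ is blocked at $j$, then $x(X_j(u))\ge y_u/2$.*

**Proof:** (i) Since $c(v)>2^{j-1}\ge1$, the node $v$ is expensive and $\lambda(v)\ge j+1$. The prefix ending at $v$ costs at most $2^j+c(v)\le2^{\lambda(v)}$.

(ii) We have $\sum_Pf_Pc(P^j)\le\sum_{v\in B_j(u)}c(v)x_v<y_u2^{j-2}$. If the node following $P^j$ costs at most $2^{j-1}$, then $c(P^j)>2^{j-1}$. Such paths therefore carry less than $y_u/2$. Every other flow path meets $X_j(u)$. $\square$

For each $j\ge1$, scan the terminals that are full at level $j$ in nonincreasing order of $y_u$. Make $u$ a *$j$-center* if $B_j(u)$ is disjoint from the level $j$ balls of the $j$-centers chosen before. So if $u$ is full at $j$, then $B_j(u)$ meets $B_j(z)$ for some $j$-center $z$ with $y_z\ge y_u$. In addition, every terminal is a $0$-center. For $0\le j<I$,
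$$\sum_{j\text{-centers }z}y_z2^j\le4h.\tag{2}$$
For $j\ge1$ this holds because the centers are full and their balls are disjoint. For $j=0$ it holds because there are at most $2h$ terminals.

### 2.3 Hitting the expensive nodes

For a class $\tau$ we can afford to sample each node with probability $O(x_v/\tau)$. Such a sample may miss $X_j(u)$ with constant probability, and $u$ may have $\Theta(I)$ levels. However, a nearby terminal of much higher value almost never fails, so it can stand in for $u$ until its own levels run out. We raise the sampling rate only where no such terminal is available. To make this rare, we test availability at only $O(\sqrt I)$ levels for each node.

Put $b=\lceil\sqrt I\,\rceil$ and $K=\lceil\log I\rceil\ge1$.

**Definition 2.2** The *checkpoints* of an expensive node $v$ are the positive multiples of $b$ below $I$, and the integers $\lambda(v),\dots,\lambda(v)+b-1$. For a checkpoint $e$, let
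$$Y(v,e)=\max\{y_u:\ u\text{ reaches }v,\ m(u)\ge e\},$$
with $Y(v,e)=0$ if there is no such $u$. The node $v$ is *boosted* for class $\tau$ if $\tau\le Y(v,e)<K\tau$ for some checkpoint $e$ of $v$.

Define
$$W_\tau=\sum_{j}2^j\,\big|\{j\text{-centers }z:y_z\ge\tau\}\big|,\qquad C_\tau=\frac{16}{\tau}\Big(h+K\sum_{v\text{ boosted for }\tau}c(v)x_v\Big).$$

**Lemma 2.4** $\sum_\tau\tau(W_\tau+C_\tau)=O(Ih)$.

**Proof:** The classes $\tau\le y_z$ sum to at most $2y_z$, so (2) gives $\sum_\tau\tau W_\tau\le8Ih$. A node has at most $2b$ checkpoints, and each checkpoint boosts it for at most $K$ classes. Hence $\sum_\tau\tau C_\tau\le16(I+2bK^2)h$. Finally, $bK^2=O(\sqrt I\log^2I)=O(I)$. $\square$

From now on fix a class $\tau$. Given a set $S$ of expensive nodes, a *label* is either

- a pair $(z,j)$, where $z$ is a $j$-center with $y_z\ge\tau$; or
- a pair $(v,j)$, where $v\in S$ and $1\le j<\lambda(v)$.

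A label $(a,j)$ has level $j$ and *price* $2^j$. The total price of all labels is at most
$$W_\tau+4c(S).\tag{3}$$
The label $(a,j)$ is *valid* for a terminal $u$ if there is a $ua$-path of length at most $4L$ whose nodes outside $S$ cost at most $4\cdot2^j$.

Choose $S$ at random, taking the expensive nodes independently. A boosted node $v$ is taken with probability $\min\{1,16Kx_v/\tau\}$, and any other with probability $\min\{1,16x_v/\tau\}$. Then $\mathbb E\,c(S)\le C_\tau$. A set $X$ of expensive nodes is missed with probability at most $\exp(-16x(X)/\tau)$, and at most $\exp(-16Kx(X)/\tau)$ if all its nodes are boosted.

**Lemma 2.5** *For every terminal $u$ with $y_u=\tau$ we can compute a family $\mathcal X(u)$ of node sets, not depending on $S$, such that:*

(i) *if $S$ meets every set in $\mathcal X(u)$, then $u$ has a valid label at each of its levels;*

(ii) $\sum_{X\in\mathcal X(u)}\Pr[X\cap S=\emptyset]\le1/8$.

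**Proof:** Call a level $j$ of $u$ *safe* if one of the following holds. We use the first case that applies.

(a) *$u$ is full at $j$.* Then $B_j(u)$ meets the ball of a $j$-center $z$ with $y_z\ge\tau$. Two prefixes connect $u$ to $z$, so $(z,j)$ is valid for $u$.

(b) *$B_j(u)$ meets $B_j(u')$ for a terminal $u'$ with $y_{u'}\ge K\tau$ and $m(u')\ge j$.* Fix one such $u'$. If $u'$ is full at $j$, then four prefixes connect $u$, through $u'$, to a $j$-center of value at least $\tau$. This gives a valid label. If $u'$ is blocked at $j$, put $X_j(u')$ in $\mathcal X(u)$. Any $v\in S\cap X_j(u')$ gives the valid label $(v,j)$, by three prefixes followed by $v$. By Lemma 2.3, this set is missed with probability at most $\exp(-8K)$.

(c) *The boosted nodes of $X_j(u)$ have total $x$-value at least $\tau/4$.* Put the set of these nodes in $\mathcal X(u)$. Any of its nodes $v$ that lies in $S$ gives the valid label $(v,j)$. The set is missed with probability at most $\exp(-4K)$.

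For an unsafe level $j$, let $X'_j$ be the set of unboosted nodes in $X_j(u)$. Since (a) and (c) fail, Lemma 2.3 gives $x(X'_j)\ge\tau/4$. So $X'_j$ is missed with probability at most $\exp(-4)$. We claim:

$(*)$ *If $v\in X'_j$ and $e\le m(u)$ is a checkpoint of $v$, then every level $i$ with $\lambda(v)\le i\le e$ is safe.*

Indeed, $u$ reaches $v$ and $m(u)\ge e$, so $Y(v,e)\ge\tau$. As $v$ is not boosted, $Y(v,e)\ge K\tau$. Let $u'$ attain this maximum. Then $m(u')\ge e\ge i$ and $v\in B_i(u)\cap B_i(u')$, so the condition in (b) holds at level $i$.

Let $e_1$ be the largest multiple of $b$ not exceeding $m(u)$. Split the levels of $u$ into the intervals $[1,e_1]$ and $[e_1+1,m(u)]$, either of which may be empty. For each interval containing an unsafe level, put $X'_j$ in $\mathcal X(u)$, where $j$ is its lowest unsafe level. This completes the definition of $\mathcal X(u)$.

Consider such an interval, with lowest unsafe level $j$ and right end $e$, and let $v\in S\cap X'_j$. The label $(v,i)$ is valid for $u$ whenever $j\le i<\lambda(v)$. If $\lambda(v)>e$, this covers all unsafe levels of the interval.

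Suppose that $\lambda(v)\le e$. Then $e$ is a checkpoint of $v$. For the first interval this is because $e$ is a positive multiple of $b$. For the second it is because $e_1<j<\lambda(v)\le e<e_1+b$. By $(*)$, the levels from $\lambda(v)$ to $e$ are safe. So again all unsafe levels are covered, and (i) follows.

Since $I\le2^K$, the sum in (ii) is at most $I\exp(-4K)+2\exp(-4)\le4\exp(-4)<1/8$. $\square$

**Corollary 2.6** *We can compute deterministically a set $S$ with $c(S)\le2C_\tau$ and a set $D'\subseteq D_\tau$ with $d(D')\ge d(D_\tau)/2$, together with a valid label and its path for every level of every terminal of $D'$.*

**Proof:** Let $\nu(u)$ be the number of sets of $\mathcal X(u)$ missed by $S$, and let $Z=\sum_{\{s,t\}\in D_\tau}d_{st}(\nu(s)+\nu(t))$. By Lemma 2.5, the variable $c(S)/C_\tau+4Z/d(D_\tau)$ has expectation at most 2. Its conditional expectations are explicit sums of products. We can therefore decide the nodes one at a time and obtain $S$ for which the variable is at most 2. Then $c(S)\le2C_\tau$ and $Z\le d(D_\tau)/2$. Let $D'$ consist of the pairs with $\nu(s)=\nu(t)=0$. The proof of Lemma 2.5 constructs the labels and paths. $\square$

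### 2.4 From labels to paths

The next lemma is a simple version, for a single length bound, of the spanner construction in [9]. The idea of letting the larger of two meeting groups continue is taken from there. Ball growing goes back to [2].

**Lemma 2.7** *Given $S$ and $D'$ as in Corollary 2.6, we can compute a subnetwork $(H,R)$ with $R\subseteq D'$ and $d(R)\ge d(D')/2$, such that $c(H)\le32W_\tau+129\,c(S)$ and $\ell_H(s,t)=O(\log h)\cdot L$ for all $\{s,t\}\in R$.*

**Proof:** Each terminal $u$ of $D'$ has one chosen label at each of its levels. Give it also the label $(u,0)$. Define a graph $\Gamma$ on these terminals. Two terminals with the same label of level $j$ are joined by an edge of level $j$. The ends $s,t$ of a pair are joined by an edge of level $m(s)+1=m(t)+1$.

Every edge at $u$ has level between $1$ and $m(u)+1$. An edge of level $j$ is *realized* by a path of $G$ of length at most $8L$, whose nodes outside $S$ cost at most $8\cdot2^j$.

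*Clusters.* While pairs remain, let $z$ be an end of a remaining pair of largest demand. Let $U_i$ be the set of terminals within $i$ edges of $z$ in the subgraph of $\Gamma$ induced by the remaining terminals. Let $g_i$ be the demand of the remaining pairs with an end in $U_i$. Take the least even $i\ge0$ with $g_{i+2}\le2g_i$. Since $g_i\le hg_0$, we have $i\le2\log h$. Make $U_{i+1}$ a *cluster* with root $z$, add to $R$ the pairs with an end in $U_i$, and remove all pairs with an end in $U_{i+2}$.

In the end $d(R)\ge d(D')/2$, and each pair of $R$ lies inside one cluster. Distinct clusters are not adjacent in $\Gamma$, so they share no label.

*A tree in each cluster.* Divide the cluster into breadth-first layers from $z$. For $u\ne z$, fix an edge of $\Gamma$ from $u$ to the preceding layer, and let $k(u)$ be its level. We build a tree rooted at $z$ by giving each $u\neq z$ a parent. The *size* of a terminal is its current number of descendants, including itself.

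Process the layers other than $\{z\}$, starting from the farthest. All terminals of the current layer start as *contenders*, and a contender leaves when it gets a parent. In stage $j=1,2,\dots$ do the following.

1. Every contender $u$ with $k(u)=j$ takes the other end of its fixed edge as its parent.
2. Every remaining contender has $j<k(u)\le m(u)+1$, and so has a label of level $j$. Group the contenders by this label. In each group, one of largest size becomes the parent of all the others.

Let $H$ be the union of the paths realizing the tree edges, over all clusters.

*Lengths.* The size of a terminal does not change after it leaves. On the tree path from a terminal to $z$, sizes never decrease. An edge created in step 1 moves to the preceding layer. An edge created in step 2 stays in the layer and at least doubles the size. The path therefore has at most $(2\log h+1)+\log(2h)$ edges, each realized with length at most $8L$.

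*Cost.* A terminal leaving in stage $j$ uses an edge of level $j$. Charge its cost outside $S$, at most $16\cdot2^{j-1}$, to the terminal's label of level $j-1$. The contenders entering stage $j$ have distinct labels of level $j-1$, so a label is charged at most once per layer. The terminals holding a given label are pairwise adjacent in $\Gamma$, so the label occurs in at most one cluster and in at most two of its layers. By (3),
$$c(H)\le c(S)+32\big(W_\tau+4c(S)\big).\qquad\square$$

### 2.5 Proofs of Theorems 2.2 and 1.2

Apply Corollary 2.6 and Lemma 2.7 to every class. This gives parts (i) and (ii) of Theorem 2.2, and $c(H_\tau)\le32W_\tau+258C_\tau$. As $c\cdot x=h$, Lemma 2.4 gives part (iii).

By Proposition 1.1, it remains to prove Theorem 1.2 for MDS. Let $(H^*,R^*)$ be optimal, with density $\sigma$. If $\sigma=0$, some pair is joined by a path of zero cost and length, and we can find it directly. Otherwise guess the largest demand $\Delta$ in $R^*$ and a power of two $L\in[4\sigma,8\sigma)$. The number of guesses is polynomial in the input size, and we return the best solution found.

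Put $\theta=\Delta/(2h)$ and keep only the pairs with demand in $[\theta,\Delta]$. Let $R'$ consist of the kept pairs of $R^*$ with $\ell_{H^*}(s,t)\le L$. The discarded pairs of $R^*$ have total demand at most $\Delta/2\le d(R^*)/2$. The pairs of $R^*$ at distance more than $L$ have total demand at most $d(R^*)/4$. Hence $d(R')\ge d(R^*)/4$.

Assign the value $\theta/d(R')$ to the nodes of $H^*$ and to a shortest path in $H^*$ for each pair of $R'$. This shows that (LP) has value at most $4\theta\sigma$. Compute $(x,y,f)$ by Lemma 2.1.

Discard the pairs with $y_q<1/(4h^2)$. They contribute at most $h\Delta/(4h^2)=\theta/2$ to $\sum_qd_qy_q$. Scale down the flow of every other pair, by a factor less than 2, so that its value is a power of $1/2$. Now $\sum_\tau\tau\, d(D_\tau)\ge\theta/4$, and Theorem 2.2 applies with $I=O(\log h)$. It gives
$$\min_\tau\frac{c(H_\tau)}{d(R_\tau)}\ \le\ \frac{\sum_\tau\tau\, c(H_\tau)}{\sum_\tau\tau\, d(R_\tau)}\ \le\ \frac{O(\log h)\cdot4\theta\sigma}{\theta/16}\ =\ O(\log h)\cdot\sigma.$$
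Every pair of $R_\tau$ has distance $O(\log h)\cdot L=O(\log h)\cdot\sigma$ in $H_\tau$. The minimizing class thus gives a subnetwork of density $O(\log h)\cdot\sigma$, and Theorem 1.2 follows.

## 3 Algorithm for PCSF

For Theorem 1.3 we set all lengths to zero, and use one more result.

**Theorem 3.1 ([9, Theorem 1.2])** *Given a fractional subnetwork for at most $h$ pairs in which every $y_q=1$, one can compute in deterministic polynomial time a subgraph of cost $O(\log h)\cdot(c\cdot x)$ that connects all the pairs.*

Let $\kappa(q)$ be the least cost of a path joining the ends of $q$. The empty subnetwork is one of our candidates, so assume that an optimal solution serves some pair. Guess the pair $q^*$ with largest $\kappa(q^*)$ among those it serves. Minimize
$$c\cdot x+\sum_qd_q(1-y_q)$$
over fractional subnetworks with $y_{q^*}=1$, and with $y_q=0$ whenever $\kappa(q)>\kappa(q^*)$. This is an ordinary flow LP. Its value is at most $\mathsf{opt}$, and $c\cdot x\ge\kappa(q^*)$.

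Call a pair *large* if $y_q\ge1/8$, *small* if $y_q<1/(8h)$, and *medium* otherwise. If $0<y_q<1$ then $d_q\le\kappa(q)$, since otherwise adding flow on a cheapest path would improve the LP solution. For such a pair $d_q\le\kappa(q^*)\le c\cdot x$. Consequently
$$\sum_{q\text{ small}}d_qy_q\le(c\cdot x)/2.\tag{4}$$

Scale the flows of the large pairs up to value 1, replacing $x$ by $\min\{1,8x\}$, and connect these pairs by a subgraph $H_0$ using Theorem 3.1. Scale the flows of the medium pairs down to the nearest power of $1/2$ and apply Theorem 2.2 with the original $x$. Every class has $8\tau\le1$, and
$$\sum_\tau8\tau\, d(R_\tau)\ \ge\sum_{q\text{ medium}}d_qy_q,\qquad c(H_0)+\sum_\tau8\tau\, c(H_\tau)\le\alpha\,(c\cdot x),\tag{5}$$
where $\alpha=O(\log h)$ depends only on $h$. Put $\beta=2\alpha$.

Let $(H,R)$ consist of $H_0$ with the large pairs, together with every $(H_\tau,R_\tau)$ for which $c(H_\tau)\le\beta d(R_\tau)$. Since $\min\{0,t\}\le8\tau t$ for every real $t$, inequalities (4) and (5) give
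$$\begin{aligned}c(H)+\beta d(D\setminus R)&\le c(H_0)+\beta\sum_{q\text{ not large}}d_q+\sum_\tau8\tau\big(c(H_\tau)-\beta d(R_\tau)\big)\\&\le(\alpha+\beta/2)(c\cdot x)+\beta\sum_qd_q(1-y_q)\ \le\ \beta\cdot\mathsf{opt}.\end{aligned}$$
Returning the candidate with the least $c(H)+\beta d(D\setminus R)$ proves Theorem 1.3.

## 4 A lower bound for MDS

We build an instance with $J$ groups of pairs. In the YES case, one cheap tree collects a unit of weight from every group. In the NO case, the total weight collected by any subgraph is at most twice its cost. Random subsets at geometrically decreasing densities appear in a similar role in the hardness proofs for unique coverage [6, 8].

### 4.1 The Label Cover problem

**Label Cover**
*Instance:* A bipartite multigraph $(A+B,F)$ without isolated vertices, a probability distribution $\mu$ on $F$, nonempty answer sets $\Sigma_w$ for $w\in A\cup B$, and a map $\pi_e:\Sigma_u\to\Sigma_v$ for every edge $e=uv$ with $u\in A$, $v\in B$.
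*Objective:* Choose answers $a_w\in\Sigma_w$ maximizing $\Pr_{e=uv\sim\mu}[\pi_e(a_u)=a_v]$. The maximum is the *value*.

We use Raz's parallel repetition theorem [16]: if a two-prover one-round game has answer sets of bounded size and value at most $1-\xi$, then its $k$-fold repetition has value at most $2^{-\gamma k}$. Here $\gamma>0$ depends only on $\xi$ and on the size bound.

The next lemma keeps the repeated game small by forgetting the order of the questions. Such compressed repetitions are known, see [7, 15].

**Lemma 4.1** *For every $\eta>0$ there is $\gamma\in(0,1]$ with the following property. Given a 3-CNF formula with $M$ clauses and an integer $1\le k\le M$, put $\Lambda=(9M/k)^k$. In time polynomial in $M$ and $\Lambda$ we can either refute the formula or construct a* Label Cover *instance in which $F$ and all answer sets have size at most $\Lambda$. Its value is 1 if the formula is satisfiable, and at most $2^{-\gamma k}$ if every assignment violates at least $\eta M$ clauses.*

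**Proof:** Repeat literals so that each clause has three positions. In the basic game, the verifier picks one of the $3M$ positions uniformly. The first prover receives the clause and returns an assignment satisfying it. The second receives the variable and returns a value, and the verifier checks that they agree. If every assignment violates at least $\eta M$ clauses, the game has value at most $1-\eta/3$.

Draw $k$ positions independently, and let $e$ be the *set* of positions drawn. These sets are the edges, and $\mu$ is their distribution, computed by counting surjections. The ends of $e$ are its set $u$ of clauses and its set $v$ of variables. The set $\Sigma_u$ consists of the assignments to the variables of $u$ that satisfy all its clauses. If it is empty, the formula is refuted. The set $\Sigma_v$ consists of all assignments to $v$, and $\pi_e$ is restriction.

There are at most $\sum_{i\le k}\binom{3M}{i}\le\Lambda$ edges, and at most $8^k\le\Lambda$ answers per vertex. A satisfying assignment gives value 1. Any choice of answers gives a strategy for the repeated game: each prover forms the set of its questions and replies according to the answer chosen for that set. This strategy wins whenever $\pi_e(a_u)=a_v$, so Raz's theorem bounds the value. $\square$

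### 4.2 The reduction

Take an instance from Lemma 4.1, put $J=\lfloor\gamma k/3\rfloor$, and assume $J\ge2$. Then $2^J\le\Lambda$, and in the NO case the value is at most $2^{-3J}$.

For $v\in B$ and $1\le j\le J$, let $\mathcal Z_{v,j}$ be a multiset of at most $4\Lambda^2$ subsets of $\Sigma_v$ with the following property. A uniformly random member contains any given answer with probability $2^{-j}$, and any two distinct answers with probability $4^{-j}$. To construct it, embed $\Sigma_v$ in the field with $2^{\lceil\log\Lambda\rceil}$ elements. For each map $t\mapsto\phi t+\psi$ on this field, take the answers whose image begins with $j$ zero bits.

A *test* is a triple $(e,j,Z)$ with $e=uv\in F$, $1\le j\le J$ and $Z\in\mathcal Z_{v,j}$. Its *weight* is $\mu(e)2^j/|\mathcal Z_{v,j}|$. Let $p$ be the number of tests, and let $\mu(w)$ be the total probability of the edges at $w$. The graph $G$ has zero lengths and the following nodes.

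- A root $r$ of cost 1.
- For $w\in A\cup B$ and $a\in\Sigma_w$, a node $(w,a)$ of cost $\mu(w)$, adjacent to $r$.
- For each test $(e=uv,j,Z)$ of weight $\omega$, the ends of $\lfloor p\omega\rfloor$ new pairs $\{s,t\}$ of unit demand. These nodes have cost 0. Each $s$ is adjacent to the nodes $(u,a)$ with $\pi_e(a)\in Z$, and each $t$ is adjacent to the nodes $(v,a')$ with $a'\in Z$.

The total weight is less than $2^{J+1}$, so $G$ has $n=\Lambda^{O(1)}$ nodes.

### 4.3 Analysis

A subgraph *passes* the test $(e=uv,j,Z)$ if it contains a node $(u,a)$ with $\pi_e(a)\in Z$ and a node $(v,a')$ with $a'\in Z$. A subgraph that connects a pair must pass the test of that pair. It must also contain $r$, which separates the two ends.

**Lemma 4.2 (The YES instance)** *If the value is 1, then some tree containing $r$ has density at most $3/(p(J-1))$.*

**Proof:** Let the answers $a_w$ satisfy all edges. Take $r$, the nodes $(w,a_w)$, and all ends of pairs adjacent to them. These nodes induce a tree of cost 3. For each $e=uv$ and each $j$, the tree passes the tests with $a_v\in Z$, whose total weight is $\mu(e)$. So it passes tests of total weight $J$, and connects at least $pJ-p$ pairs. $\square$

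**Lemma 4.3 (The NO instance)** *If the value is at most $2^{-3J}$, then every subnetwork serving at least one pair has density at least $1/(2p)$.*

**Proof:** Let $H$ contain $r$, and put $Q_w=\{a:(w,a)\in H\}$. For $e=uv$ let
$$\alpha_e=|Q_u|,\qquad\beta_e=|Q_v|,\qquad z_e=|\pi_e(Q_u)\cap Q_v|.$$
Then $c(H)=1+\mathbb E_{e\sim\mu}[\alpha_e+\beta_e]$. The tests passed by $H$ have total weight $\mathbb E_{e\sim\mu}[g_e]$, where
$$g_e=\sum_{j=1}^J2^j\Pr_{Z\in\mathcal Z_{v,j}}\big[Z\text{ meets both }\pi_e(Q_u)\text{ and }Q_v\big].$$
It suffices to show that this weight is at most $2c(H)$, for then $H$ connects at most $2p\,c(H)$ pairs.

If $Z$ meets both sets, it contains either a common element or two distinct elements, one from each set. The probability above is thus at most $z_e2^{-j}+\min\{1,\alpha_e\beta_e4^{-j}\}$. Therefore
$$g_e\ \le\ Jz_e+\sum_{j=1}^J\min\{2^j,\alpha_e\beta_e2^{-j}\}\ \le\ Jz_e+4\sqrt{\alpha_e\beta_e}\ \le\ Jz_e+2(\alpha_e+\beta_e).\tag{6}$$
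The middle inequality splits the sum at $2^j=\sqrt{\alpha_e\beta_e}$ into two geometric series.

Call $e$ *light* if $\alpha_e,\beta_e\le2^J$. If $e$ is not light, then $g_e<2^{J+1}\le2(\alpha_e+\beta_e)$.

To bound $z_e$ on light edges, choose each $a_w$ independently and uniformly from $Q_w$, or arbitrarily if $Q_w=\emptyset$. A light edge $e$ is satisfied with probability at least $z_e4^{-J}$. Hence
$$\sum_{e\text{ light}}\mu(e)z_e\le4^J\cdot2^{-3J}=2^{-J}.$$
Together with (6), this gives $\mathbb E[g_e]\le J2^{-J}+2(c(H)-1)\le2c(H)$. $\square$

**Proof of Theorem 1.4:** By Lemmas 4.2 and 4.3, an algorithm for MDS or MDJT with ratio below $(J-1)/6=\Theta(k)$ distinguishes the two kinds of formulas. The graph has $n\ge M$ nodes, and $\log n=O(k\log(9M/k))$.

(i) Suppose that a polynomial time algorithm has ratio $o(\log n)$. Take $\eta,\delta$ from Gap-ETH, and let $k=\lceil M/t\rceil$ for a constant $t$. The reduction and the algorithm together take time $2^{O(k\log(9t))}M^{O(1)}$, which is $O(2^{\delta M})$ if $t$ is large enough. For this fixed $t$ we have $\log n=O(k)$. So the ratio is below $(J-1)/6$ for large $M$, contradicting Gap-ETH.

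(ii) By the PCP theorem [1], distinguishing the two kinds of formulas is NP-hard for some constant $\eta>0$. Choose an integer $a$ with $a/(a+1)>1-\varepsilon$, and let $k=\lceil\log^aM\rceil$. The reduction takes quasi-polynomial time, and $\log n=O(k^{1+1/a})$. The gap is therefore $\Omega((\log n)^{a/(a+1)})$, which exceeds any ratio $O(\log^{1-\varepsilon}n)$ for large $M$. $\square$

**Remark:** The definition of a junction tree in [14] asks that the tree path of every served pair contain $r$. This is automatic in our instances, so Theorem 1.4 also holds under that definition.

## 5 Open problems

1. Does $\mathrm P\ne\mathrm{NP}$ suffice to exclude ratio $o(\log n)$ for MDS?
2. Does Theorem 1.4(i) remain true when the costs are on the edges?
3. Theorem 2.2 uses one length bound for all pairs. Can each pair have its own? This is a natural route to extending Theorem 1.3 to prize-collecting MCD.

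## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3):501–555, 1998.

[2] B. Awerbuch. Complexity of network synchronization. *J. ACM*, 32(4):804–823, 1985.

[3] M. Bateni, M. Hajiaghayi, and V. Liaghat. Improved approximation algorithms for (budgeted) node-weighted Steiner problems. In *Proc. ICALP*, 2013. arXiv:1304.7530.

[4] P. Berman and C. Coulston. On-line algorithms for Steiner tree problems. In *Proc. STOC*, 1997.

[5] C. Chekuri, M. Hajiaghayi, G. Kortsarz, and M. R. Salavatipour. Approximation algorithms for nonuniform buy-at-bulk network design. *SIAM J. Comput.*, 39(5):1772–1798, 2010.

[6] E. D. Demaine, U. Feige, M. Hajiaghayi, and M. R. Salavatipour. Combination can be hard: approximability of the unique coverage problem. *SIAM J. Comput.*, 38(4):1464–1483, 2008.

[7] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

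[8] V. Guruswami and E. Lee. Nearly optimal NP-hardness of unique coverage. In *Proc. SODA*, 2016.

[9] I. Gholami and M. Hajiaghayi. Nonuniform buy-at-bulk network design: tight approximation and LP integrality gap. arXiv:2611.06894, 2026.

[10] A. Gupta, M. Hajiaghayi, V. Nagarajan, and R. Ravi. Dial a ride from $k$-forest. arXiv:0707.0648, 2007.

[11] P. Klein and R. Ravi. A nearly best-possible approximation algorithm for node-weighted Steiner trees. *J. Algorithms*, 19(1):104–115, 1995.

[12] J. Könemann, N. Olver, K. Pashkovich, R. Ravi, C. Swamy, and J. Vygen. On the integrality gap of the prize-collecting Steiner forest LP. arXiv:1706.06565, 2017.

[13] J. Könemann, S. Sadeghian, and L. Sanità. An LMP $O(\log n)$-approximation algorithm for node weighted prize collecting Steiner tree. In *Proc. FOCS*, 2013. arXiv:1302.2127.

[14] G. Kortsarz and Z. Nutov. Approximating some network design problems with node costs. *Theoret. Comput. Sci.*, 412(35):4482–4492, 2011. Preliminary version in *Proc. APPROX*, 2009.

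[15] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *Proc. ICALP*, 2017.

[16] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3):763–803, 1998.
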